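# Personalized Federated Learning: The Distance That Determines Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning is expected to need less communication when users have similar data. Similarity is commonly measured by the Total Variation or 1-Wasserstein distance between their distributions. We identify the quantity that governs communication for each given collection of local datasets. It is the *coverage gap* $Q$: the average distance from a data point in the network to the nearest point held by the best-placed user. For smooth nonconvex losses and $n$ users, the optimal number of rounds for reaching squared gradient norm $\epsilon$ is of order $1+Q/\epsilon$, up to a factor $\log n$. This holds for every metric on the data, for every family of finitely supported user distributions, and for both the classical objective and its personalized, meta-learning version. The factor $\log n$ cannot be removed. The coverage gap never exceeds the Wasserstein distance and can be far smaller; for Total Variation it is the missing mass. The upper bound is attained by a reweighted variant of Personalized FedAvg. The lower bound holds for all randomized algorithms, with no limit on message size.

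## 1 Introduction

Federated Learning (FL) trains a model on data held by $n$ users, who exchange messages through a server and keep their samples to themselves [3]. If user $i$ has data distribution $p_i$, and $l(w;z)$ is the loss of model $w$ on the point $z$, the classical problem is

$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w):=\mathbb E_{z\sim p_i}[l(w;z)]. \tag{1}$$

Fallah, Mokhtari and Ozdaglar [1] studied a personalized version based on Model-Agnostic Meta-Learning (MAML) [2], in which each user adapts the shared model by one gradient step:

$$\min_{w\in\mathbb R^d} F(w):=\frac1n\sum_{i=1}^n f_i\big(w-\alpha\nabla f_i(w)\big). \tag{2}$$

Problem (1) is the case $\alpha=0$. They analyzed the Personalized FedAvg (Per-FedAvg) algorithm and bounded its heterogeneity terms by the Total Variation (TV) or 1-Wasserstein distances between the $p_i$ and their average $p$.

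That analysis gives an upper bound for one algorithm. It leaves open how much communication a given collection of datasets requires, and whether these distances are the right way to measure it. Consider the language-modeling example of [1], where $p_i$ records the word frequencies of user $i$. Two users with the same vocabulary may be far apart in TV distance, yet either can reproduce the other's loss by reweighting. Reweighting cannot supply a word that the user has never typed. This suggests the quantity

$$Q:=\min_i\ \mathbb E_{z\sim p}\big[\operatorname{dist}(z,S_i)\big], \tag{3}$$

where $S_i$ is the set of points held by user $i$. We call it the *coverage gap*. It describes only one user, so one might expect many users, with different gaps in their data, to do much better by working in parallel.

In this paper, we prove that they gain at most a logarithmic factor. Let $\Delta$ bound the initial optimality gap, and let $H$ measure how fast the Hessian changes with the data. For every metric and every collection of datasets, the optimal number of rounds $R^*$ for (2) satisfies

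$$\frac{c}{\log n}\cdot\frac{HQ\Delta}{\epsilon}-1\ \le\ R^*\ \le\ C\Big(1+\frac{HQ\Delta}{\epsilon}\Big), \tag{4}$$

with absolute constants $c,C>0$. We describe the model in Section 2 and the algorithm in Section 3. One version of the algorithm knows neither the metric nor the other users' data, and pays only an additive number of rounds that is independent of $\epsilon$. We establish (4) in Section 4. In Section 5 we show that both ends of (4) are attained, and we determine the effect of the data dimension, a concern raised in a footnote of [1].

**Related Work.** For problem (2), Per-FedAvg [1] and LocalMOML [4] use $\mathcal O(\epsilon^{-3/2})$ rounds with stochastic gradients. Gradient descent with exact local gradients uses $\mathcal O(\epsilon^{-1})$ rounds regardless of the data. Optimal rates for a different, convex formulation of personalization appear in [5].

For problem (1), gradient corrections in the style of DANE [6] and SCAFFOLD [7] exploit similarity of Hessians; see [9] for a recent analysis. If every $f_i-f$ is $\delta$-smooth, the nonconvex round complexity is of order $\delta\Delta/\epsilon$ for zero-respecting algorithms [8]. The lower bound in [8], like its convex predecessor [11], is a worst case over all users with a given $\delta$, and is proved on an instance with two groups of users. It does not apply to prescribed datasets. Arjevani and Shamir [11] point out this limitation for randomly partitioned data, on which faster convex methods exist [12, 13]. Jiang, Rodomanov and Stich [10] obtain convex rates under *averaged* Hessian similarity, and use uniform similarity in the nonconvex case. Our results show that this distinction is necessary.

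Several of our ingredients are standard. The duality between optimal weights and functions vanishing on the sample is Smolyak's lemma [16], and nearest-neighbor weights are used for covariate shift [17]. Updating a local model by online learning after failed steps resembles the quasi-Newton method of [19]. We also use chains of hidden random directions [14] and the intermittent communication model [15]. Combining the usual chain with Smolyak's lemma gives only $Q/n$ in place of $Q/\log n$, because a link hidden from one user may be visible to all the others, as in number-on-the-forehead protocols [20]. Our main technical contribution is a chain that stops all $n$ users within $\mathcal O(\log n)$ links.

## 2 Personalized Federated Learning with Given Local Datasets

Let $\mathcal Z$ be a finite set of data points with a metric $\operatorname{dist}$, normalized so that $\operatorname{dist}\le1$. Let $W_1$ be the associated 1-Wasserstein distance. There are $n\ge2$ users. User $i$ has a distribution $p_i$ on $\mathcal Z$ and holds a set $S_i\supseteq\operatorname{supp}p_i$. Strict inclusion allows for public data. We write

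$$p:=\frac1n\sum_ip_i,\qquad Q_i:=\mathbb E_{z\sim p}[\operatorname{dist}(z,S_i)],\qquad Q=\min_iQ_i .$$

For any distribution $q$ on $\mathcal Z$, define its loss and its meta-function by

$$f_q(w):=\mathbb E_{z\sim q}[l(w;z)],\qquad F_q(w):=f_q\big(w-\alpha\nabla f_q(w)\big).$$

The objective in (2) is then $F=\frac1n\sum_iF_{p_i}$.

An algorithm runs for $R$ rounds. In each round, every user $i$ makes up to $N$ adaptive queries $(w,z)$ with $w\in\mathbb R^d$ and $z\in S_i$. A query returns the value and all derivatives of $l(\cdot;z)$ at $w$. At the end of the round, the users may share everything they have learned. The output is any function of the shared information.

The algorithm may be randomized. It may know the metric, all $p_i$ and $S_i$, and all problem constants. The federated restriction is that the loss can be evaluated at a data point only by a user who holds that point. Methods with mini-batches or partial participation, including Per-FedAvg, are special cases.

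## 3 Reweighted Per-FedAvg

User $i$ can imitate user $j$ with its own data. Move each point of $p_j$ to a nearest point of $S_i$, and call the resulting distribution $q_{ij}$. Then

$$\hat F_i:=\frac1n\sum_{j=1}^nF_{q_{ij}} \tag{5}$$

is a model of the whole objective that user $i$ can evaluate alone.

In Algorithm 1, user $i$ keeps a probability vector $\lambda_i$ on a finite list $\mathcal G_i$ of such local functions. The algorithm has a parameter $h>0$ and uses a smoothness bound $L_F$ for the meta-functions. We consider two versions.

- **Informed version.** The list is $\mathcal G_i=\{\hat F_i\}$. This requires the histograms $q_{ij}$.
- **Blind version.** If $\alpha=0$, the list is $\{l(\cdot;z):z\in S_i\}$. If $\alpha>0$, it consists of all $F_q$ with $q$ supported on $S_i$ and with masses that are multiples of $1/\lceil|S_i|L_F/h\rceil$. Only models, function values and gradients are exchanged.

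Set $r:=\sqrt\epsilon/(32h)$ and $\tau:=\lceil L_F/h\rceil$. When user $i$ moves from $w$ to $v_i$, we measure the prediction error of a function $G$ by

$$e_i(G):=\Big(\frac{\nabla E(v_i)-\nabla E(w)}{r},\ \frac{E(v_i)-E(w)-\langle\nabla E(w),v_i-w\rangle}{r^2}\Big),\qquad E:=F-G. \tag{6}$$

> **Algorithm 1: Reweighted Per-FedAvg**
>
> Start with $w=0$ and uniform weights $\lambda_i$. Compute $F(w)$ and $\nabla F(w)$. Then repeat:
>
> 1. *Local round.* Each user $i$ forms $G_i=\sum_{G\in\mathcal G_i}\lambda_i(G)G$ and $\phi_i(v)=G_i(v)+\langle\nabla F(w)-\nabla G_i(w),v\rangle$. Starting from $v_i=w$, it takes up to $\tau$ steps of length $r/\tau$ in the direction $-\nabla\phi_i(v_i)$. It stops early if $\|\nabla\phi_i(v_i)\|\le\sqrt\epsilon/2$.
> 2. *Evaluation round.* The users jointly compute $F(v_i)$ and $\nabla F(v_i)$ for all $i$. If $\|\nabla F(v_i)\|^2\le\epsilon$ for some $i$, return $v_i$.
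> 3. Each user with $\|e_i(G_i)\|>4h$ sets $\bar e=e_i(G_i)/\|e_i(G_i)\|$, multiplies every $\lambda_i(G)$ by $\exp\big(-h\langle\bar e,e_i(G)\rangle/(4L_F^2)\big)$, and normalizes.
> 4. The server replaces $w$ by the point among $w,v_1,\dots,v_n$ with the smallest value of $F$.

## 4 Theoretical Results

We use the accuracy criterion of [1].

**Definition 4.1.** A random point $\hat w$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Fix $\Delta>0$ and $0<H\le L_F$.

**Assumption 1.** The initial gap satisfies $F(0)-\inf F\le\Delta$.

**Assumption 2.** Each $l(\cdot;z)$ is twice continuously differentiable, and $F_q$ is $L_F$-smooth for every distribution $q$.

**Assumption 3.** For all distributions $q,q'$, the function $F_q-F_{q'}$ is $HW_1(q,q')$-smooth.

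For given $(\mathcal Z,\operatorname{dist})$, $p_i$ and $S_i$, let $R^*$ be the least $R$ with the following property. There is a finite $N$ such that, in every dimension $d$, some algorithm with $R$ rounds and query budget $N$ returns an $\epsilon$-FOSP for every loss satisfying Assumptions 1–3. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 4.1 On the Connections of Coverage and Distribution Distances

For $\alpha=0$, Assumption 3 says exactly that $\nabla^2l(w;z)$ is $H$-Lipschitz in $z$. This is the Hessian condition in [1, Section 4.1]. For $\alpha>0$, it follows from conditions of the same kind.

**Lemma 4.2.** *Suppose each $l(\cdot;z)$ is three times continuously differentiable. Suppose its first three derivatives are bounded by $B,L,\rho$ and are Lipschitz in $z$ with constants $L_{\mathcal Z},\rho_{\mathcal Z},\xi_{\mathcal Z}$, respectively. If $\alpha\in[0,1/L]$, then Assumptions 2 and 3 hold with*

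$$H=8\rho_{\mathcal Z}+6\alpha\rho L_{\mathcal Z}+\alpha B\xi_{\mathcal Z},\qquad L_F=\max\{4L+\alpha\rho B,\ H\}.$$

The coverage gap relates to the two distances of [1] as follows.

- **1-Wasserstein distance.** The cheapest way to transport $p$ into $S_i$ sends each point to its nearest neighbor. Hence $Q_i=\min\{W_1(q,p):\operatorname{supp}q\subseteq S_i\}$, and $Q\le\min_iW_1(p_i,p)$.
- **Total Variation distance.** For $\operatorname{dist}(z,z')=\mathbf 1[z\ne z']$, the distance $W_1$ is the TV distance. The Lipschitz conditions of Lemma 4.2 then hold automatically, and $H=16L+14\alpha\rho B$. Here $Q=\min_ip(\mathcal Z\setminus S_i)$ is the smallest *missing mass* [21] among the users.

### 4.2 Convergence Analysis of Reweighted Per-FedAvg

One accurate user is enough for an iteration to make progress.

**Lemma 4.3.** *Suppose Assumption 2 holds, and $\|e_i(G_i)\|\le4h$ for some user $i$ in some iteration. Then that iteration either returns an $\epsilon$-FOSP or decreases $F(w)$ by at least $\epsilon/(256h)$.*

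**Theorem 4.4.** *Suppose Assumptions 1–3 hold.*

*(a) The informed version with $h=\max\{HQ,\epsilon/\Delta\}$ returns an $\epsilon$-FOSP in $\mathcal O(1+HQ\Delta/\epsilon)$ rounds.*

*(b) The blind version with any positive $h\in[HQ,L_F]$ returns an $\epsilon$-FOSP in*

$$\mathcal O\Big(1+\frac{h\Delta}{\epsilon}+\frac{L_F^2}{h^2}\log M\Big)$$

*rounds, where $M=\max_i|\mathcal G_i|$. With $m=\max_i|S_i|$, we have $M\le m$ if $\alpha=0$, and $\log M\le m\log(3eL_F/h)$ otherwise.*

Copies of the blind version with $h=L_F,L_F/2,\dots$, down to $\epsilon/\Delta$, can share the same rounds. Thus, when $Q>0$ and $\epsilon$ is small, the bound in (a) is attained without knowing the metric, $H$ or $Q$. For $\alpha>0$, the blind lists are exponentially long in $m$. The informed version has no such cost.

### 4.3 A Lower Bound for Every Collection of Datasets

We construct a function $g=g_0+g_1+\dots+g_n$ that is hard to optimize even when user $i$ can query every summand except $g_i$.

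The function is a chain of blocks, and progress in a block is measured by a hidden coordinate $x$. User $i$ can advance $x$ only together with a second coordinate $y_i$, because it cannot find the direction that separates them. At first $y_i$ has weight about $1/n$, so all $n$ users can be marked at bounded cost in curvature. The weight doubles from one block to the next. Within $\mathcal O(\log n)$ blocks, the mark is heavy enough to close the way forward.

**Coordinates.** Let $k=\lceil\log_2n\rceil+1$ and $T=kR+1$. Write $w=(w^1,\dots,w^T)$ with $w^t\in\mathbb R^D$. The first $kR$ blocks form $R$ consecutive *phases* of $k$ blocks. Set $\omega_t=2^{((t-1)\bmod k)-(k-1)}$. In each phase, $\omega_t$ starts in $(1/(2n),1/n]$ and doubles until it equals $1$. Call $t$ *initial* if $k$ divides $t-1$.

For each $t$, take an orthonormal frame $u_{t,0},\dots,u_{t,n}$ in $\mathbb R^D$ and define the linear forms

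$$x_t=\langle u_{t,0},w^t\rangle,\qquad y_{t,j}=\langle u_{t,j},w^t\rangle/\sqrt{\omega_t}\quad(1\le j\le n).$$

**Scalar functions.** Fix infinitely differentiable functions with the following properties.

- $\eta$ is nondecreasing, equals $0$ on $(-\infty,1/8]$, and equals $1$ on $[1/4,\infty)$.
- $\theta$ is supported in $[1/4,2]$, and $\theta(y)=y$ on $[1/2,3/2]$.
- $\sigma$ is supported in $[-5,5]$, and $\sigma(y)=y$ on $[-4,4]$.
- $\zeta$ is nonincreasing, equals $1$ on $[0,2]$, and equals $0$ on $[3,\infty)$.
- $\psi$ is convex, $\psi(s)=s^2/2$ on $[0,2]$, and $\psi'=3$ on $[4,\infty)$.
- $\chi_1$ is supported in $[3/4,5/4]$, equals $1$ on $[7/8,9/8]$, and is monotone on each side of $1$.
- $\chi_2$ is nonincreasing, equals $1$ on $(-\infty,c_0/2]$, and equals $0$ on $[c_0,\infty)$. Here $1/c_0:=16\sup_y(|\theta(y)|+|y\theta'(y)|)\ge48$.

**The chain.** Put $\zeta_t=\zeta(\|w^t\|)$ and

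$$X_t=x_t+\omega_t\sum_{j=1}^n\theta(y_{t,j}),\qquad Y_t=\omega_t\sum_{j=1}^n\eta(y_{t,j}),\qquad \Gamma_t=\zeta_t\,\chi_1(X_t)\,\chi_2(Y_t),$$

with $\Gamma_0=1$. Let $\eta_{t,j}=1$ if $t$ is initial, and $\eta_{t,j}=\eta(y_{t-1,j})$ otherwise. Define

$$g=\sum_{t=1}^T\Big[\psi(\|w^t\|)-\Gamma_{t-1}\zeta_t\,(x_t+3)\Big],\qquad g_j=\sum_{t=1}^T\omega_t\,\Gamma_{t-1}\zeta_t\,\eta_{t,j}\,\sigma(y_{t,j}), \tag{7}$$

for $1\le j\le n$, and let $g_0=g-\sum_{j\ge1}g_j$.

The first lemma says that $g$ has no approximate stationary point before the end of the chain.

**Lemma 4.5.** *Let $c_1=\sqrt{c_0/128}$. If $\Gamma_T(w)\ne1$, then $\|\nabla_{w^t}g(w)\|\ge c_1$ for some $t$.*

The second describes what one user can see. Given a user $i$ and a phase $P$, call $w$ *$(i,P)$-typical* if every block with $\|w^t\|\le3$ satisfies

$$|y_{t,i}-x_t|<\tfrac18\ \text{ if }t\in P,\qquad |x_t|<\tfrac18\ \text{ if $t$ comes after }P. \tag{8}$$

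These points form an open set.

**Lemma 4.6.** *For $j\in\{0,\dots,n\}\setminus\{i\}$, there are smooth functions $\tilde g_j$ that equal $g_j$ at all $(i,P)$-typical points. They are determined by the frames before $P$ and by the vectors*

$$u_{t,0}+\sqrt{\omega_t}\,u_{t,i},\qquad u_{t,j'}\quad(t\in P,\ j'\notin\{0,i\}). \tag{9}$$

The third controls derivatives, including those created by the adaptation step. For $b\in\mathbb R^{n+1}$, write $g_b=\sum_{j=0}^nb_jg_j$. At each point $w$, define a norm and a neighborhood by

$$\|a\|_w:=\max_t\max\Big\{\|a^t\|,\ \max_j\frac{|y_{t,j}(a)|}{1+|y_{t,j}(w)|}\Big\},\qquad \mathcal N(w):=\{w':\|w'-w\|_w\le\tfrac1{20}\}.$$

**Lemma 4.7.** *(a) If $\|b\|_\infty\le1$, then $s=g_b$ satisfies, for all $w$ and $a$,*

$$\|\nabla s(w)\|_w\le C,\quad\|\nabla^2s(w)\|\le C,\quad\|\nabla^2s(w)a\|_w\le C\|a\|_w,\quad\|\nabla^3s(w)[a]\|\le C\|a\|_w. \tag{10}$$

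*(b) For every $w$ and every unit vector $v$ supported in one block,*

$$\sum_{j=1}^n\sup_{w'\in\mathcal N(w)}|g_j(w')|\le CT,\qquad\sum_{j=0}^n\ \sup_{w'\in\mathcal N(w),\ \|a\|_w\le1}|v^\top\nabla^2g_j(w')a|\le C.$$

To place this chain on given datasets, we multiply $g_j$ by a multiple of $\operatorname{dist}(z,S_j)$, which vanishes on the data of user $j$. This gives the lower bound.

**Theorem 4.8.** *Let the metric space, the distributions $p_i$ and the sets $S_i$ be arbitrary, and let $\alpha\in[0,1/H]$. Consider any algorithm with $R$ rounds and query budget $N$, where*

$$T:=(\lceil\log_2n\rceil+1)R+1\le c\,\frac{HQ\Delta}{\epsilon}.$$

*In dimension $d=\mathcal O(nT\log(nNT))$, there is an infinitely differentiable loss satisfying Assumptions 1–3 on which the output has $\mathbb E\|\nabla F(\hat w)\|^2\ge2\epsilon$. In this statement, $n$ may be replaced by the number of distinct sets among $S_1,\dots,S_n$.*

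Theorems 4.4(a) and 4.8 together give the main result.

**Corollary 4.9.** *For every metric space, all $p_i$ and $S_i$, every $\alpha\in[0,1/H]$ and every $\epsilon>0$, the optimal number of rounds $R^*$ satisfies (4).*

Two special cases in the TV metric illustrate the result. If some user holds every point in the support of $p$, then $Q=0$ and a constant number of rounds suffices, however different the frequencies are. If instead all users put mass $1-\delta$ on a common point and mass $\delta$ on a private point, then $Q=\|p_i-p\|_{TV}=\delta(1-1/n)$. Thus linear dependence on the distribution distance is the worst case.

For the classical objective, the characterization extends to other distances, such as maximum mean discrepancy with a strictly positive definite kernel. Let $\|\cdot\|_*$ be a seminorm on functions $\varphi:\mathcal Z\to\mathbb R$ that vanishes exactly on constants. Define

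$$Q_*:=\min_i\ \min_q\ \sup_{\|\varphi\|_*\le1}\sum_z\big(p(z)-q(z)\big)\varphi(z),$$

where $q$ ranges over signed measures on $S_i$.

**Proposition 4.10.** *Let $\alpha=0$ and $HQ_*\le L_F$. Replace Assumptions 2 and 3 by the following: each $l(\cdot;z)$ is twice continuously differentiable, $f$ is $L_F$-smooth, and $\|z\mapsto v^\top\nabla^2l(w;z)v\|_*\le H$ for all $w$ and all unit vectors $v$. Then (4) holds with $Q_*$ in place of $Q$.*

**Remark 4.11.** The quantity $R^*$ is a worst case over losses for fixed datasets, so the hard loss may depend on the datasets. That loss is bounded below and has bounded gradients and Lipschitz Hessians, as required in [1]. However, its constants $B$ and $\rho$ are not prescribed, and $\rho$ grows as $\epsilon$ decreases. We claim optimality for the class defined by $(\Delta,L_F,H)$, and make no claim for a subclass with a fixed $\rho$.

## 5 Examples

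**Random samples.** Suppose each user holds $m$ independent samples from a common source, and $p_i$ is its empirical distribution.

**Proposition 5.1.** *(a) If the source is uniform on $V$ words and the metric is discrete, then $\mathbb E\,Q\le e^{-m/V}$.*

*(b) If the source is uniform on $[0,1]^s$ with the maximum norm, then $\mathbb E\,Q\le m^{-1/s}$. Moreover, $Q\ge m^{-1/s}/32$ with probability at least $1-ne^{-(n-1)m/8}$.*

In (a), the coverage gap decays exponentially in $m$, while the TV distance decays only as $m^{-1/2}$. In (b), the coefficient of $H\Delta/\epsilon$ is of order $1/m$ for scalar data, which improves on the Wasserstein rate $m^{-1/2}$. For $s\ge3$, the slow rate $m^{-1/s}$ of the Wasserstein bound is unavoidable for every algorithm, up to the factor $\log n$.

**Shared data.** Zhao et al. [22] propose giving all users a small common dataset $S_0$. By Corollary 4.9, its effect on the round complexity is determined, up to $\log n$, by $\min_i\mathbb E_p[\operatorname{dist}(z,S_i\cup S_0)]$. Choosing $S_0$ is therefore a median clustering problem in which the points of one user are free centers.

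**Both ends of (4).** If the users hold only two distinct sets, Theorem 4.8 shows that the upper bound in (4) is tight for every $n$. For the other end, let $n=2m$ be a power of two. Form the $n\times m$ sign matrix $(s_{ia})$ by stacking a Hadamard matrix on its negative. Give $\mathcal Z=\{1,\dots,m\}\times\{\pm1\}$ the discrete metric, and let $p_i$ be uniform on $S_i=\{(a,s_{ia}):a\le m\}$.

**Proposition 5.2.** *For these datasets, $Q=1/2$. If $\alpha=0$ and $L_F=H$, then $R^*=\mathcal O(1+H\Delta/(\epsilon\log n))$. In addition, every loss satisfying Assumption 3 obeys*

$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(w)-\nabla(f_i-f)(w')\|^2\le\delta^2\|w-w'\|^2\quad\text{for all }w,w', \tag{11}$$

*with $\delta=H/\sqrt{2n}$.*

Condition (11) is the averaged Hessian similarity of [10]. For convex problems with full participation, it gives rates that depend on $\delta$ and not on $n$. This fails for nonconvex problems.

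**Corollary 5.3.** *Let $n\ge2$ be a power of two. Consider problem (1) with initial gap at most $\Delta$ and with $\sqrt{2n}\,\delta$-smooth functions $f_i$ satisfying (11). Even with full participation, every algorithm needs at least $c\sqrt n\,\delta\Delta/(\epsilon\log n)-1$ rounds in the worst case. Conversely, $\mathcal O(1+\sqrt n\,\delta\Delta/\epsilon)$ rounds suffice.*

## 6 Conclusion

We determined, within an unavoidable factor $\log n$, the round complexity of smooth nonconvex federated learning on any given datasets, with or without MAML personalization. It is governed by how well one user's data cover the network's data. Differences in frequency can be removed by reweighting, and parallel work by many users compensates for gaps in coverage only logarithmically. Corresponding characterizations for convex losses, for a fixed Hessian Lipschitz constant, and for partial participation remain open.

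# Appendix

## A Intermediate Notes

Let $f$ be three times continuously differentiable. Write $w^+=w-\alpha\nabla f(w)$, $\Phi(w)=f(w^+)$ and $J=I-\alpha\nabla^2f(w)$. Since $\nabla\Phi(w)=J\nabla f(w^+)$, we have

$$\nabla\Phi(w)-\nabla f(w)=-\alpha\int_0^1\nabla^2f\big(w-s\alpha\nabla f(w)\big)\nabla f(w)\,ds-\alpha\nabla^2f(w)\nabla f(w^+), \tag{12}$$

$$\nabla^2\Phi(w)=J\nabla^2f(w^+)J-\alpha\nabla^3f(w)[\nabla f(w^+)]. \tag{13}$$

Now vary the function $f$ in a direction $\dot f$, keeping $w$ fixed. Then $\dot J=-\alpha\nabla^2\dot f(w)$ and $\dot w^+=-\alpha\nabla\dot f(w)$, and the derivative of (13) is

$$\begin{aligned}&\dot J\nabla^2f(w^+)J+J\nabla^2f(w^+)\dot J+J\big(\nabla^2\dot f(w^+)+\nabla^3f(w^+)[\dot w^+]\big)J\\&\quad-\alpha\nabla^3\dot f(w)[\nabla f(w^+)]-\alpha\nabla^3f(w)\big[\nabla\dot f(w^+)+\nabla^2f(w^+)\dot w^+\big].\end{aligned} \tag{14}$$

We also use two standard facts.

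- Exponential weights with rate $\gamma$ on $M$ experts, with losses in $[-1,1]$, has regret at most $(\log M)/\gamma+\gamma K/2$ after $K$ steps [18, Theorem 2.2].
- If $\nu$ is uniform on the unit sphere of a $D'$-dimensional subspace, then $\mathbb P(|\langle\nu,a\rangle|\ge s\|a\|)\le2e^{-D's^2/2}$ for every fixed $a\ne0$ and $s>0$.

## B Proof of Lemma 4.2

We have $\|J\|\le2$, so (13) gives $\|\nabla^2F_q\|\le4L+\alpha\rho B$, as in [1].

Next, move along the segment from $f_q$ to $f_{q'}$, so that $\dot f=f_{q'}-f_q$. Put $W=W_1(q,q')$. An optimal coupling shows that the first three derivatives of $\dot f$ are bounded by $L_{\mathcal Z}W$, $\rho_{\mathcal Z}W$ and $\xi_{\mathcal Z}W$. Using $\alpha L\le1$, the norm of (14) is at most

$$\big[4\rho_{\mathcal Z}+4(\rho_{\mathcal Z}+\alpha\rho L_{\mathcal Z})+\alpha B\xi_{\mathcal Z}+2\alpha\rho L_{\mathcal Z}\big]W=HW.$$

Integrating along the segment gives Assumption 3. ∎

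## C Proofs of Results in Subsection 4.2

**Proof of Lemma 4.3.** By (6) and the definition of $\phi_i$,

$$\|\nabla F(v_i)-\nabla\phi_i(v_i)\|\le4hr=\frac{\sqrt\epsilon}8,\qquad F(v_i)-F(w)\le\phi_i(v_i)-\phi_i(w)+\frac{r\sqrt\epsilon}8.$$

If the user stopped early, the first inequality gives $\|\nabla F(v_i)\|\le\sqrt\epsilon$.

Otherwise it took $\tau$ steps of length $s=r/\tau\le\sqrt\epsilon/(32L_F)$. Since $\phi_i$ is $L_F$-smooth, each step decreased it by at least $s\sqrt\epsilon/2-L_Fs^2/2\ge s\sqrt\epsilon/4$. Hence $F(w)-F(v_i)\ge r\sqrt\epsilon/8=\epsilon/(256h)$. ∎

**Proof of Theorem 4.4.** Fix a user $i$ with $Q_i=Q$. Since $W_1(p_j,q_{ij})\le\mathbb E_{p_j}[\operatorname{dist}(z,S_i)]$, Assumption 3 shows that $F-\hat F_i$ is $HQ$-smooth. Also, since $\|v_i-w\|\le r$,

$$F-G\text{ is }h'\text{-smooth}\quad\Longrightarrow\quad\|e_i(G)\|\le\tfrac{\sqrt5}2h'. \tag{15}$$

The value $F(w)$ never increases. By Lemma 4.3, at most $1+256h\Delta/\epsilon$ iterations have $\|e_i(G_i)\|\le4h$. In the informed version, (15) shows that every iteration is of this kind. Each iteration takes two rounds, which proves (a).

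For (b), put $\kappa=h/L_F$. The convex hull of $\mathcal G_i$ contains a function $G^*$ such that $F-G^*$ is $2h$-smooth. If $\alpha=0$, take $G^*=\hat F_i$. Otherwise, round each $q_{ij}$ in (5) to the grid. This moves it by at most $\kappa$ in TV distance, and hence in $W_1$, and $H\kappa\le h$.

Every $G\in\mathcal G_i$ has the form $F_q$, so $F-G$ is $H$-smooth. By (15), the numbers $\langle\bar e,e_i(G)\rangle/(2L_F)$ lie in $[-1,1]$. Step 3 is exponential weights on these losses with rate $\kappa/2$.

The map $e_i$ is affine. At each update, the loss of the current mixture therefore exceeds $2\kappa$, while that of $G^*$ is at most $3\kappa/2$. After $K$ updates,

$$\frac{K\kappa}2\le\frac{2\log M}{\kappa}+\frac{K\kappa}4,$$

so $K\le8\kappa^{-2}\log M$. This gives the bound on rounds.

Finally, for $m'=|S_i|$, the grid has at most $\binom{\lceil m'/\kappa\rceil+m'}{m'}\le(3e/\kappa)^{m'}$ elements. In both versions, the number of queries per round is bounded independently of $d$. ∎

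## D Proof of Lemma 4.5

Since $\eta=1$ on the support of $\theta$, the definition of $c_0$ gives, for any set $A$ of indices,

$$\omega_t\sum_{j\in A}\eta(y_{t,j})\le c_0\quad\Longrightarrow\quad\omega_t\sum_{j\in A}\big(|\theta(y_{t,j})|+|y_{t,j}\theta'(y_{t,j})|\big)\le\frac1{16}. \tag{16}$$

Let $t$ be the first index with $\Gamma_t\ne1$, and put $a=w^t-u_{t,0}$. We claim that $\|a\|>c_1$. Otherwise,

$$Y_t\le64\,\omega_t\sum_jy_{t,j}^2\le64c_1^2=c_0/2,\qquad|X_t-1|\le c_1+\tfrac1{16}\le\tfrac18,\qquad\|w^t\|\le2,$$

which would give $\Gamma_t=1$.

Let a dot denote the derivative in direction $a$ within block $t$, and write $s=\|w^t\|$. Then $\dot x_t=x_t-1$ and $\dot y_{t,j}=y_{t,j}$. If $s\ge2$, then $\dot s=s-x_t/s\ge s-1$. We check that $\dot\Gamma_t\le0$, one factor at a time.

- The factor $\zeta_t$ varies only when $s\ge2$, and there $\dot s>0$.
- We have $\dot Y_t=\omega_t\sum_jy_{t,j}\eta'(y_{t,j})\ge0$, so $\chi_2(Y_t)$ does not increase.
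- If $\chi_2(Y_t)\ne0$, then (16) gives $|\dot X_t-(X_t-1)|\le1/16$. Also, $\chi_1'(X_t)\ne0$ requires $|X_t-1|\ge1/8$. In that case $\dot X_t$ has the sign of $X_t-1$, so $\chi_1(X_t)$ does not increase.

In $g$, the gate $\Gamma_t$ is multiplied by $-\zeta_{t+1}(x_{t+1}+3)\le0$, or does not appear if $t=T$. Since $\Gamma_{t-1}=1$,

$$\dot g\ge\psi'(s)\dot s-\zeta(s)(x_t-1)-\zeta'(s)\dot s\,(x_t+3).$$

If $s\le2$, the right side is $\langle w^t-u_{t,0},a\rangle=\|a\|^2$. If $s>2$, its last term is nonnegative and $\psi'(s)\ge2$. It is then at least $2(s-1)-(s-1)\ge(s+1)/3\ge\|a\|/3$.

Thus $\|\nabla_{w^t}g\|\ge\min\{\|a\|,1/3\}\ge c_1$. ∎

## E Proof of Lemma 4.6

For $t\in P$, the vectors in (9) determine the linear forms $x_t+\omega_ty_{t,i}$ and $y_{t,j}$ for $j\ne i$. They therefore determine

$$\tilde\Gamma_t:=\zeta_t\;\chi_1\Big(x_t+\omega_ty_{t,i}+\omega_t\sum_{j\ne i}\theta(y_{t,j})\Big)\;\chi_2\Big(\omega_t+\omega_t\sum_{j\ne i}\eta(y_{t,j})\Big).$$

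Let $w$ be $(i,P)$-typical. We claim that $y_{t,i}\in(1/2,3/2)$ whenever $\Gamma_t$ or $\tilde\Gamma_t$ is nonzero. In either case $\|w^t\|\le3$, so (8) applies.

- If $\Gamma_t\ne0$, then (16) gives $|x_t-1|\le5/16$. Hence $|y_{t,i}-1|<7/16$.
- If $\tilde\Gamma_t\ne0$, then $\omega_t\le c_0\le1/48$, and (16) gives $|x_t+\omega_ty_{t,i}-1|\le5/16$. Hence $|(1+\omega_t)y_{t,i}-1|<7/16$.

This proves the claim. On $(1/2,3/2)$ we have $\theta(y)=y$ and $\eta(y)=1$. Consequently $\Gamma_t=\tilde\Gamma_t$ for all $t\in P$.

In the last block of $P$, we have $\omega_t=1>c_0$, so $\Gamma_t=\tilde\Gamma_t=0$. In any later block, $\Gamma_t\ne0$ would force $\|w^t\|\le3$ and $x_t\ge11/16$, contrary to (8). Hence the terms with $t$ after $P$ contribute only $\psi(\|w^t\|)$ to $g_0$, and nothing to the other $g_j$.

For $t\in P$, the $t$-th term of $g_0$ is

$$\psi(\|w^t\|)-\Gamma_{t-1}\zeta_t\Big(3+x_t+\omega_t\eta_{t,i}\sigma(y_{t,i})+\omega_t\sum_{j\ne i}\eta_{t,j}\sigma(y_{t,j})\Big).$$

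Suppose $\Gamma_{t-1}\zeta_t\ne0$. Then $\eta_{t,i}=1$, by definition if $t$ is initial and by the claim otherwise. Also $|y_{t,i}|<3+1/8$, so $\sigma(y_{t,i})=y_{t,i}$. We may therefore replace $x_t+\omega_t\eta_{t,i}\sigma(y_{t,i})$ by $x_t+\omega_ty_{t,i}$.

Define $\tilde g_j$ by making this replacement in $g_0$, replacing $\Gamma_t$ by $\tilde\Gamma_t$ within $P$, and setting the later gates to zero. For $j\ne i$, the resulting formulas involve only the earlier frames, the vectors in (9), and the norms $\|w^t\|$. ∎

## F Proof of Lemma 4.7

**Part (a).** Call a function of at most two adjacent blocks *tame* at $w$ if it satisfies (10) there. A tame function $s$ also satisfies $\|\nabla s\|\le C$, $|\langle\nabla s,a\rangle|\le C\|a\|_w$ and $\|\nabla^2s\,a\|\le C\|a\|_w$.

By the chain rule, a fixed smooth function $\Psi$ of a bounded number of bounded tame functions $s_1,s_2,\dots$ is tame. Indeed, up to bounded derivatives of $\Psi$, its Hessian is a sum of terms like $\nabla^2s_1$ and $\nabla s_1\nabla s_2^\top$. Its third derivative in direction $a$ is a sum of terms like

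$$\nabla^3s_1[a],\qquad\langle\nabla s_1,a\rangle\nabla^2s_2,\qquad(\nabla^2s_1a)\nabla s_2^\top,\qquad\langle\nabla s_1,a\rangle\nabla s_2\nabla s_3^\top,$$

and their transposes.

The function $\psi(\|w^t\|)$ is tame everywhere. For $\|w^t\|\le5$, it is a smooth function of the tame function $\|w^t\|^2$. For $\|w^t\|\ge4$, it equals $3\|w^t\|$ plus a constant, and (10) follows by differentiation.

The rest of the $t$-th term of $g_b$ is

$$-\Gamma_{t-1}\zeta_t\Big(b_0(x_t+3)+\omega_t\sum_{j=1}^n(b_0-b_j)\,\eta_{t,j}\,\sigma(y_{t,j})\Big). \tag{17}$$

It is supported where $\|w^{t-1}\|,\|w^t\|\le3$. On that set, it is a fixed smooth function of $b_0$, the squared block norms, the forms $x_{t-1},x_t$, and three sums of the form

$$S=\omega\sum_jb'_j\,\pi(\mathbf y_j),\qquad|b'_j|\le2.$$

Here $\mathbf y_j$ consists of one or both of $y_{t-1,j},y_{t,j}$, and $\omega$ is within a factor $2$ of the weight of each coordinate involved. The function $\pi$ is $\eta$, $\theta$, or the product $\eta\otimes\sigma$; in an initial block it may also be $\sigma$. The squared norms and the forms $x$ are bounded and tame on this set. It remains to treat $S$, which has two properties.

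1. At most $C/\omega$ indices $j$ have $\mathbf y_j$ in the support of $\pi$. For $\pi=\sigma$ this holds because $n\le1/\omega$. In the other cases, such an index has a coordinate at least $1/8$ in a block of norm at most $3$.
2. A partial derivative of $\pi$ vanishes unless every differentiated argument lies in $[-5,5]$. For such an argument $y$, we have $|y(a)|\le6\|a\|_w$.

By the first property, $|S|\le C$. In the orthonormal frames, $\nabla S$ has at most $C/\omega$ nonzero entries, each at most $C\sqrt\omega$ in absolute value. Thus $\|\nabla S\|_w\le C$.

The Hessian of $S$ is block diagonal in $j$, with bounded blocks of size at most two, so $\|\nabla^2S\|\le C$. By the second property, $\nabla^2S\,a$ has at most $C/\omega$ nonzero entries, each at most $C\sqrt\omega\,\|a\|_w$. Likewise, $\nabla^3S[a]$ is block diagonal with entries at most $C\|a\|_w$.

Hence $S$ is tame, and so is (17). Each block appears in at most two terms of $g_b$, so summing over $t$ proves (a). We also record that (17) is bounded, which gives

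$$g_0\ge-CT,\qquad g\ge-CT. \tag{18}$$

**Part (b).** For $w'\in\mathcal N(w)$, each ratio $(1+|y_{t,j}(w')|)/(1+|y_{t,j}(w)|)$ lies in $[0.95,1.05]$. The norms $\|\cdot\|_w$ and $\|\cdot\|_{w'}$ are therefore within a factor $2$. The term $j=0$ is then bounded by (a).

For $j\ge1$, write the $t$-th term of $g_j$ as $\omega_tP_t\,\pi(\mathbf y_j)$, where $P_t=\Gamma_{t-1}\zeta_t$ is bounded and tame. Let $A_t$ be the set of $j$ for which the support of this term meets $\mathcal N(w)$.

We claim that $\omega_t|A_t|\le C$. This is immediate for initial $t$. Otherwise, $j\in A_t$ requires a point $w'\in\mathcal N(w)$ with $\|w'^{\,t-1}\|\le3$ and $y_{t-1,j}(w')\ge1/8$. Then $\|w^{t-1}\|\le4$ and $y_{t-1,j}(w)\ge1/14$, which proves the claim. The first inequality in (b) follows.

For the second, only two values of $t$ involve the block of $v$. By the product rule and property 2, the contribution of $j\in A_t$ is at most $C\omega_t(1+|\mathbf y_j(v)|)$, uniformly in $w'$ and $a$. By Cauchy–Schwarz,

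$$\omega_t\sum_{j\in A_t}|\mathbf y_j(v)|\le(\omega_t|A_t|)^{1/2}\Big(\omega_t\sum_j|\mathbf y_j(v)|^2\Big)^{1/2}\le C.\qquad∎$$

## G Proof of Theorem 4.8

The hypothesis implies $Q>0$.

**The loss.** Define

$$\varphi_j(z)=\frac{Q}{Q_j}\operatorname{dist}(z,S_j).$$

This function is $1$-Lipschitz, takes values in $[0,1]$, vanishes on $S_j$, and satisfies $\mathbb E_p\varphi_j=Q$. For a sufficiently small absolute constant $c_2$, set

$$A=c_2H,\qquad\Lambda=\frac{4\sqrt\epsilon}{c_1AQ},\qquad l(w;z)=A\Lambda^2\Big[Q\,g_0(w/\Lambda)+\sum_{j=1}^n\varphi_j(z)\,g_j(w/\Lambda)\Big]. \tag{19}$$

Let $\beta=\alpha A\le c_2$ and $\Phi_b(w)=g_b(w-\beta\nabla g_b(w))$. Then

$$F_q(w)=A\Lambda^2\,\Phi_{b(q)}(w/\Lambda),\qquad b(q):=(Q,\mathbb E_q\varphi_1,\dots,\mathbb E_q\varphi_n)\in[0,1]^{n+1}.$$

Write $b^i=b(p_i)$ and $\Phi=\frac1n\sum_i\Phi_{b^i}$, so that $F(w)=A\Lambda^2\Phi(w/\Lambda)$. We will use that

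$$b^i_j\ge0\quad\text{and}\quad\frac1n\sum_ib^i_j=Q\qquad(0\le j\le n). \tag{20}$$

From now on we work in the rescaled variable. By Lemma 4.7(a), for small $c_2$ the segment from $w$ to $w-\beta\nabla g_b(w)$ lies in $\mathcal N(w)$ whenever $\|b\|_\infty\le1$. Along this segment, all local norms are within a factor $2$ of $\|\cdot\|_w$.

**Assumptions 2 and 3.** Apply (13) and (14) with $f=g_b$, $\dot f=g_{\dot b}$ and stepsize $\beta$, where $\|b\|_\infty,\|\dot b\|_\infty\le1$. By the first and third bounds in (10), every vector inside square brackets has local norm at most $C$. By the second and fourth bounds, every term then has operator norm at most $C$. Hence, for $b,b'\in[0,1]^{n+1}$,

$$\|\nabla^2\Phi_b\|\le C,\qquad\|\nabla^2\Phi_b-\nabla^2\Phi_{b'}\|\le C\|b-b'\|_\infty .$$

Since the $\varphi_j$ are $1$-Lipschitz, $\|b(q)-b(q')\|_\infty\le W_1(q,q')$. Both assumptions follow once $Cc_2\le1$.

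**Assumption 1.** Each $g_{b^i}$ is $C$-smooth and $C\beta\le1$, so a gradient step does not increase it. Thus $\Phi(0)\le Qg(0)\le0$. By (18), (20) and Lemma 4.7(b),

$$\Phi(w)\ge Q\inf g_0-Q\sum_{j\ge1}\sup_{\mathcal N(w)}|g_j|\ge-CQT.$$

Therefore $F(0)-\inf F\le CA\Lambda^2QT=\mathcal O(\epsilon T/(HQ))$. This is at most $\Delta$ when the constant $c$ in the theorem is small enough.

**The gradient of the personalized objective.** Let $v$ be a unit vector in one block, and let $M_j$ be the $j$-th supremum in the second inequality of Lemma 4.7(b). Identity (12) gives

$$|\langle\nabla\Phi_{b^i}(w)-\nabla g_{b^i}(w),v\rangle|\le C\beta\sum_{j=0}^nb^i_jM_j.$$

Averaging over $i$ and using (20),

$$|\langle\nabla\Phi(w)-Q\nabla g(w),v\rangle|\le C\beta Q\le c_1Q/2.$$

By Lemma 4.5, we conclude that

$$\Gamma_T(w)\ne1\quad\Longrightarrow\quad\|\nabla F(\Lambda w)\|\ge A\Lambda\,c_1Q/2=2\sqrt\epsilon. \tag{21}$$

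All statements so far hold for every choice of frames.

**One phase per round.** Draw the $T$ frames independently and uniformly, and condition on the algorithm's random seed. Since $\varphi_i$ vanishes on $S_i$, the losses available to user $i$ are known linear combinations of the functions $g_j$ with $j\ne i$.

Consider a simulated execution. In round $e$, answer the queries of user $i$ using the functions $\tilde g_j$ of Lemma 4.6 for that user and the $e$-th phase $P_e$. In the simulation, everything shared before round $e$ is determined by the frames before $P_e$. Each query of user $i$ in round $e$ is therefore determined by those frames and the vectors (9).

Condition on this information. For $t\in P_e$, define

$$\nu_t=\frac{u_{t,i}-\sqrt{\omega_t}\,u_{t,0}}{\sqrt{1+\omega_t}}.$$

Together with the normalized vectors (9) of block $t$, it forms a fixed rotation of the original frame. Hence $\nu_t$ is conditionally uniform on the unit sphere of a subspace of dimension $D-n$. Moreover,

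$$|y_{t,i}-x_t|=\sqrt{1+1/\omega_t}\;|\langle\nu_t,w^t\rangle|\le2\sqrt n\,|\langle\nu_t,w^t\rangle|.$$

A violation of (8) in block $t$ thus requires $|\langle\nu_t,w^t\rangle|\ge1/(16\sqrt n)$ with $\|w^t\|\le3$. Its probability is at most

$$2\exp\Big(-\frac{D-n}{4608\,n}\Big). \tag{22}$$

For blocks after $P_e$, the vector $u_{t,0}$ is conditionally uniform on the whole sphere, and (22) again bounds the probability of a violation. The simulated output is independent of the frame in block $T$. So (22) also bounds the probability that the output has $\|w^T\|\le3$ and $|x_T|\ge1/8$.

There are at most $nNRT+1$ such events. With $D=\mathcal O(n\log(nNT))$, the probability that none occurs is at least $1/2$. In that case all simulated queries are typical. Since the typical sets are open, Lemma 4.6 shows that the simulated answers, including all derivatives, are the true answers. By induction over the queries, the two executions coincide.

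On this event the output has $\Gamma_T=0$, so (21) gives $\|\nabla F(\hat w)\|^2\ge4\epsilon$. Averaging over the frames, some fixed choice of frames has $\mathbb E\|\nabla F(\hat w)\|^2\ge2\epsilon$.

Finally, users holding the same set can be merged for the purpose of answering queries, since they see the same functions $\tilde g_j$. The construction then needs only one index $j$ for each distinct set, and (20) is unchanged. The original number of users enters only through the logarithm in the choice of $D$. ∎

## H Proof of Proposition 4.10

For the upper bound, let $i$ and $q$ attain $Q_*$, and put $G=\sum_zq(z)l(\cdot;z)$. Then $|v^\top\nabla^2(f-G)v|\le HQ_*$ for all unit vectors $v$. So $f-G$ is $HQ_*$-smooth and $G$ is $2L_F$-smooth. Run Algorithm 1 with only user $i$ proposing points, with the list $\{G\}$, and with $2L_F$ in place of $L_F$. The proof of Theorem 4.4(a) applies.

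For the lower bound, fix $j$ and consider the functional $\mathbb E_p$ on the subspace of functions vanishing on $S_j$. On this subspace, $\|\cdot\|_*$ is a norm. By the Hahn–Banach theorem, the functional has an extension with the same bound. The extension differs from $p$ by a signed measure on $S_j$, so that bound is at least $Q_*$. Hence there is a function $\varphi_j$ vanishing on $S_j$ with $\|\varphi_j\|_*\le1$ and $\mathbb E_p\varphi_j=Q_*$.

Use these functions, and $Q_*$ in place of $Q$, in (19). Choosing signs in Lemma 4.7(a) gives $\sum_{j\ge1}|v^\top\nabla^2g_jv|\le C$ for every unit vector $v$. Since the seminorm vanishes on constants,

$$\|z\mapsto v^\top\nabla^2l(w;z)v\|_*\le CA\le H.$$

Moreover, $f=A\Lambda^2Q_*\,g(\cdot/\Lambda)$ is $L_F$-smooth. The gap bound follows from (18), and (21) follows from Lemma 4.5. The simulation argument is unchanged. ∎

## I Proofs of Results in Section 5

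**Proof of Proposition 5.1.** In both cases, $\mathbb E\,Q\le\mathbb E\,Q_1\le\mathbb E\operatorname{dist}(z,S_1)$, where $z$ is a fresh sample. In (a), the last quantity is $(1-1/V)^m\le e^{-m/V}$.

In (b), a ball of radius $t\le1$ centered in the cube meets the cube in volume at least $t^s$. Thus

$$\mathbb E\operatorname{dist}(z,S_1)\le\int_0^\infty e^{-mt^s}dt\le m^{-1/s}.$$

For the lower bound, put $t=\frac12(2m)^{-1/s}\ge\frac14m^{-1/s}$. The $t$-neighborhood of $S_i$ has volume at most $1/2$. By Hoeffding's inequality, at least a quarter of the other $(n-1)m$ samples lie outside it, except with probability $e^{-(n-1)m/8}$. Then $Q_i\ge t/8$. A union bound over $i$ completes the proof. ∎

**Proof of Proposition 5.2.** The columns of $(s_{ia})$ sum to zero, so $p$ is uniform and $Q=1/2$. We have

$$f_i-f=\frac1{2m}\sum_{a=1}^ms_{ia}\big[l(\cdot;(a,1))-l(\cdot;(a,-1))\big].$$

Each bracket is $H$-smooth and the columns are orthogonal. This gives (11) with $\delta^2=H^2/(4m)$.

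For the bound on $R^*$, Theorem 4.4(a) lets us assume that $n$ is large. Let $K=\Theta(\log n)$ be the largest integer with $K2^K\le\sqrt n/10$. From the current point $v_0$, each user computes

$$v^i_0=v_0,\qquad v^i_{t+1}=v^i_t-\frac1H\big(\nabla f_i(v^i_t)-\nabla f_i(v_0)+\nabla f(v_0)\big)\quad(t<K).$$

In a second round, $f$ and $\nabla f$ are evaluated at all these points. The server returns an $\epsilon$-FOSP if it finds one. Otherwise it moves to the point with the smallest value.

To analyze one such iteration, let $v_{t+1}=v_t-\nabla f(v_t)/H$ be exact gradient descent, and put $G^2=\sum_{t<K}\|\nabla f(v_t)\|^2$. Then

$$f(v_K)\le f(v_0)-\frac{G^2}{2H},\qquad\|v_t-v_0\|\le\frac{\sqrt K\,G}H,\qquad\|\nabla f(v_K)\|\le2G.$$

Let $\varepsilon_{i,t}=\|\nabla(f_i-f)(v_t)-\nabla(f_i-f)(v_0)\|$. By (11), its average over $i$ is at most $G\sqrt{K/n}$. By smoothness of $f_i$,

$$\|v^i_{t+1}-v_{t+1}\|\le2\|v^i_t-v_t\|+\varepsilon_{i,t}/H.$$

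Hence some user $i$ satisfies

$$\max_{t\le K}\|v^i_t-v_t\|\le\frac1H\sum_{t<K}2^{K-1-t}\varepsilon_{i,t}\le\frac{G}{10\sqrt K\,H}.$$

For this user, $f(v^i_K)\le f(v_0)-G^2/(4H)$ and $\min_{t<K}\|\nabla f(v^i_t)\|\le1.1\,G/\sqrt K$. So either an $\epsilon$-FOSP is found, or $f$ decreases by at least $K\epsilon/(5H)$. The number of iterations is therefore at most $1+5H\Delta/(K\epsilon)$. ∎

**Proof of Corollary 5.3.** For the lower bound, apply Theorem 4.8 to the datasets of Proposition 5.2 with $\alpha=0$ and $H=L_F=\sqrt{2n}\,\delta$. A query to $f_i$ can be answered by $m$ queries to the loss.

For the upper bound, (11) implies that every $f-f_i$ is $\sqrt n\,\delta$-smooth. Run Algorithm 1 with $\mathcal G_i=\{f_i\}$ and $h=\max\{\sqrt n\,\delta,\epsilon/\Delta\}$, and apply (15) and Lemma 4.3. ∎
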